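# FINDING A LOCALLY WORST SCENARIO FOR LP RECOURSE OVER A BALL IS PLS-COMPLETE FROM DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-stage robust optimization over a union of balls requires a worst-case search in each ball. The CUB-RO method performs this search by restarted projected gradient ascent, and its guarantee depends on the probability that one start succeeds. We show that this probability can be tiny even when the recourse cost has no spurious local maximum. Our setting is linear programming (LP) recourse with right-hand-side uncertainty and a nonempty bounded dual feasible set. Finding an exact local maximizer over one Euclidean ball is PLS-complete in every fixed dimension $d\ge3$ and takes polynomial time for $d\le2$. When $d$ is part of the input, reaching additive error $10^{-5}/d$ is PLS-hard for 1-Lipschitz costs whose local maximizers are all global. We also prove an unconditional bound for $d\ge3$ and rotation-invariant starts. On an LP with $O(k)$ variables and constraints and a unique local maximizer, ascent with arbitrary step sizes and $2^k$ LP solves succeeds essentially no more often than its starting point does. As a by-product, finding a local minimizer of a concave quadratic of rank at most two over a polytope is PLS-hard.

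## 1 INTRODUCTION

Column-and-constraint generation solves a two-stage robust problem by repeatedly asking for the most expensive scenario in the uncertainty set (Zeng & Zhao, 2013). This adversarial problem maximizes a convex function and is often handled by local search. Any cost that the search overlooks enters the error bound for the final decision.

CUB-RO (Anonymous, 2027) learns a union of affine images of Euclidean balls, centered at context-matched historical scenarios. For LP recourse, it searches each ball by critical-region-guided projected gradient ascent (CRG-PGA). This routine follows one affine piece of the recourse function and solves a new LP when it leaves that piece. Proposition 8 of that paper shows that $M$ starts reach error $\epsilon$ with probability at least $1-(1-\mu_\epsilon)^M$, where the *restart mass* $\mu_\epsilon$ is the success probability of one start. Corollary 9 there turns a lower bound on $\mu_\epsilon$ into a decision guarantee.

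However, no such lower bound is given. The global problem is NP-hard (Minoux, 2012), which leaves two natural ways to strengthen the analysis. One could prove that a *local* maximizer is found efficiently. Or one could prove that the restart mass is large when there are no spurious local maximizers. NP-hardness excludes neither.

We give lower bounds against both. Two of them use PLS, the class of local search problems with polynomial-time improvement steps, whose complete problems are believed to be intractable.

- Finding an exact local maximizer of LP recourse over a ball is PLS-complete with three uncertain parameters, and polynomial with two (Theorem 5).
- Approximate maximization is PLS-hard for 1-Lipschitz costs with no spurious local maximizer. This holds for $d=3$ with a tolerance given in binary, and for growing $d$ with tolerance $10^{-5}/d$ (Theorem 4).
- For $d\ge3$, 1-Lipschitz costs and rotation-invariant starts, the worst-case restart mass of budgeted ascent is essentially the mass of a spherical cap. This needs no complexity assumption, allows every step-size rule, and holds with a unique local maximizer (Theorem 7).

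## 2 RELATED WORK

**Global maximization.** Minoux (2012) proves NP-hardness for two-stage robust LP with ellipsoidal right-hand sides. Pardalos & Vavasis (1991) prove that quadratic programming with one negative eigenvalue is NP-hard, and we borrow their idea of forcing many variables to be integral with a single square. A reduction for the global problem may create any number of suboptimal local optima. Ours must create none. Hiding the optimum in a small cap is standard in oracle lower bounds (Brieden et al., 2001).

**Complexity of local solutions.** PLS was introduced by Johnson et al. (1988). Discrete search problems have been embedded in planar objectives by Hubáček & Yogev (2020), Fearnley et al. (2023), and Hollender & Zampetakis (2023). Our routing along rows and columns is in their spirit. Their objectives are evaluated by general circuits or programs, whereas ours must be the convex value function of an LP. For quadratic programs, computing a KKT point is CLS-complete (Fearnley et al., 2024), and computing a local minimizer is NP-hard (Ahmadi & Zhang, 2022). Those theorems impose neither concavity nor a rank bound. We know of no earlier PLS-hardness result for concave quadratics of fixed rank, or for LP recourse over a ball of fixed dimension.

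**Long paths.** A parametric LP can have exponentially many pieces (Murty, 1980), and a Klee–Minty cube can project to a polygon with exponentially many vertices (Gärtner et al., 2013). The closest work is Bach et al. (2025). They tilt a quadratic objective along a projected parabola and obtain an exponential lower bound for the active-set method under every pivot rule. Our chains of short improving moves use the same device. Their bound concerns one algorithm, while Theorems 4 and 5 concern all algorithms. We also use the standard linear inequalities for Boolean gates. That a small LP can carry a circuit inside a sufficiently small perturbation is an idea found in Hrubeš (2020).

## 3 PRELIMINARIES

**Recourse functions.** Fix the first-stage decision and one component of the uncertainty set. Change coordinates so that this component is the unit ball $\mathbb B\subset\mathbb R^d$. Unmarked norms are Euclidean. A *recourse function* is

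$$Q(z)=\min\{q^\top y: Wy\ge h-Dz,\ y\ge0\},\tag{1}$$

with rational data and a nonempty bounded dual feasible set $\{\pi\ge0:W^\top\pi\le q\}$. Put $H=\max_{\mathbb B}Q$. By duality,

$$Q(z)=\max_{(a,b)\in\mathcal P}\,(a+b^\top z),\tag{2}$$

where $\mathcal P$ is the image of the dual feasible set under $\pi\mapsto(h^\top\pi,-D^\top\pi)$. An element attaining the maximum is *active* at $z$, and $b$ is its *slope*. The vertices of $\mathcal P$ are the *pieces*.

A nonempty polytope is *explicit* if it is given as a rational affine image of a polytope described by rational inequalities. Every explicit $\mathcal P$ defines a recourse function of comparable size. To see this, translate the lifted polytope into the nonnegative orthant, append a coordinate fixed at 1, and read off $W,q,h,D$. The convex hull of a fixed number of explicit polytopes is also explicit (Balas, 1998). It is described by replacing each system $A_i\pi_i\le c_i$ with $A_i\pi_i\le\lambda_ic_i$, where $\lambda$ lies in the simplex, and adding the homogenized images.

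**Ascent.** A *trajectory* is a sequence $z^{n+1}=\Pi_{\mathbb B}(z^n+\eta_nb^n)$, where $\eta_n>0$ and $b^n$ is the slope of any element active at $z^n$. Each chain of CRG-PGA tasks descending from one start is a trajectory, and each distinct slope on it costs an LP solve. Given a start distribution and a rule for generating and stopping trajectories, $\mu_\epsilon$ is the probability of reaching cost at least $H-\epsilon$.

A scenario $z\in\mathbb B$ is *terminal* if some active piece satisfies $b^\top z=\|b\|$. Equivalently, a projected step along that piece does not move $z$. Proofs of all statements are in Appendix A.

**Lemma 1** (Terminal scenarios)**.** *A scenario $z$ is a local maximizer on $\mathbb B$ if and only if every active element satisfies $b^\top z=\|b\|$. The cost never decreases along a trajectory. If an infinite trajectory uses a constant step size and slopes of active pieces, its cost converges to the cost of a terminal scenario.*

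Thus, when all terminal scenarios are global maximizers, such ascent has $\mu_\epsilon=1$ for every $\epsilon>0$ if it is given unlimited time.

**Local search.** We use the standard PLS-complete problem LocalOpt (Johnson et al., 1988; Fearnley et al., 2023). Given circuits for a self-map $S_0$ of a set of bit strings and a nonnegative integer function $V_0$, it asks for $j$ with $V_0(S_0(j))\ge V_0(j)$. Set $(S(j),V(j))=(j,0)$ at solutions and $(S(j),V(j))=(S_0(j),1+V_0(j))$ elsewhere. Then

$$V(j)=0\ \Rightarrow\ S(j)=j,\qquad V(j)>0\ \Rightarrow\ V(S(j))<V(j),\tag{3}$$

and finding a zero of $V$ is PLS-hard.

## 4 MOTIVATION: SIMULATING LOCAL SEARCH ON A SPHERE

Two obstacles prevent a direct reduction. The first is curvature. A piece with unit slope $b$ peaks at $z=b$. Another piece with unit slope $b'$ exceeds it there only if its own peak is higher by more than $\|b-b'\|^2/2$. Tiny gains therefore permit only short moves, although $S(j)$ may be far from $j$.

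We split each move into exponentially many short ones. In a planar chart of the sphere, row $j$ rises gently toward the point $(S(j),j)$. That point lies on column $S(j)$, which is higher and rises toward $(S(j),S(S(j)))$.

The second obstacle is that an LP describing these rows also has fractional solutions. They give unintended pieces, whose peaks could be easy local maximizers. We add a background surface with a slight tilt of its own. A strongly fractional piece lies below the background, and a slightly fractional piece lies below its own rounding. No unintended piece is then active at its peak.

## 5 METHODOLOGY

### 5.1 A recourse function built from a circuit

Let $N=2^k$ and $\mathcal J=\{0,\dots,N-1\}^m$, and put $C=mN$. Let circuits $S:\mathcal J\to\mathcal J$ and $V:\mathcal J\to\{0,\dots,B-1\}$ satisfy (3), where $B$ is a power of two. We will use the two cases $m=1$ and $N=2$.

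**Lemma 2** (Grid and address polytopes)**.**

*(a) The polygon $\operatorname{conv}\{(v,v^2):v=0,\dots,2^\ell-1\}$ is explicit with $\ell$ variables and $2\ell$ inequalities.*

*(b) In polynomial time one can construct an integer $\Lambda\ge8CB$ and an explicit polytope $\mathcal C$ of tuples $(U,Y,\tilde S,\tilde V)$ with the following properties.*

- *It contains $(j,\|j\|^2,S(j),V(j))$ for every $j\in\mathcal J$.*
- *Its points satisfy $U,\tilde S\in[0,N-1]^m$, $\tilde V\ge0$ and $\|U\|^2\le Y\le mN^2$.*
- *For each point, with $\delta=Y-\|U\|^2$, some $j\in\mathcal J$ satisfies*

$$\|U-j\|_1\le2\delta,\qquad C|\tilde V-V(j)|+\|\tilde S-S(j)\|_1\le\Lambda\delta.\tag{4}$$

Let $\gamma$ be the largest power of two with $\gamma\Lambda\le2^{-12}$, and let $G_L=\frac\gamma2\mathbb Z\cap[0,L)$. By Lemma 2(a), applied to each coordinate, $\mathcal A=\operatorname{conv}\{(v,\|v\|^2):v\in G_N^m\}$ is explicit of polynomial size.

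We define four families of triples $p=(u,t,e)\in\mathbb R^{2m}\times\mathbb R\times\mathbb R$. Each has a designated set of *exact* points.

1. **Rows.** These are the triples
$$\big((v,U),\ v'+Y,\ \gamma(C\tilde V+r)\big)$$
with $(v,v')\in\mathcal A$, $(U,Y,\tilde S,\tilde V)\in\mathcal C$ and $\|v-\tilde S\|_1\le r\le C$. The exact points are
$$\rho(v,j)=\big((v,j),\ \|v\|^2+\|j\|^2,\ \gamma(CV(j)+\|v-S(j)\|_1)\big),\qquad v\in G_N^m,\ j\in\mathcal J.$$

2. **Columns.** Exchange the two halves of $u$ in the rows and in their exact points.

3. **Background.** This is the convex hull of the exact points $\big(u,\|u\|^2,\gamma(CB+\|u\|_1)\big)$ with $u\in G_{2N}^{2m}$.

4. **Prizes (optional).** Suppose $N=2$ and a given CNF formula is satisfied precisely by the zeros of $V$. Take the triples $\big((x,x),\,2\sum_ix_i,\,-2^{-10}\big)$, where $x\in[0,1]^m$ and the literals of each clause sum to at least 1. The exact points are those with Boolean $x$.

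Let $\mathcal T$ be the convex hull of the families in use. It is explicit of polynomial size. Put $R=4N\lceil\sqrt m\rceil$ and $d=2m+1$. For $z=(z_0,z')\in\mathbb R\times\mathbb R^{2m}$, define

$$q_p(z)=(R^2-t)z_0+2Ru^\top z'-(R^2+t)-2e,\qquad Q(z)=\max_{p\in\mathcal T}q_p(z).\tag{5}$$

The map from $p$ to the coefficients of $q_p$ is an affine bijection. Hence $Q$ is a recourse function of polynomial size, and its pieces correspond to the vertices of $\mathcal T$.

**Proposition 3** (Landscape)**.** *The function (5) is $\frac32R^2$-Lipschitz, and all its terminal scenarios are global maximizers. Moreover:*

*(a) Without prizes, $H=0$, and any rational $z\in\mathbb B$ with $Q(z)>-\gamma$ yields a zero of $V$ in polynomial time.*

*(b) With prizes, $H=2^{-9}$, and any rational $z\in\mathbb B$ with $Q(z)>0$ yields a zero of $V$ in polynomial time.*

### 5.2 Lower bounds for all algorithms

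**Theorem 4** (Hardness without spurious maxima)**.** *Consider 1-Lipschitz recourse functions for which $H$ is known and every terminal scenario is a global maximizer. Finding a rational $z\in\mathbb B$ with $Q(z)\ge H-\epsilon$ is PLS-hard in each of two settings:*

*(a) $d=3$, with $\epsilon>0$ given in binary;*

*(b) $d$ part of the input, with $\epsilon=10^{-5}/d$.*

Unlimited ascent has restart mass one on these instances. Yet no polynomial-time routine succeeds on all of them with inverse-polynomial probability, unless every PLS problem has a randomized polynomial-time algorithm. Either the precision or the dimension has to grow, since an $\epsilon$-net solves the problem with $O(1/\epsilon)^d$ LP solves.

The theorem also applies to a complete CUB-RO set with any fixed rational radius multiplier $\widehat\beta>0$. Take the identity scaling and the two centers $0$ and $(-1/\widehat\beta,0,\dots,0)$. Both radii equal 1. The function (5) increases in $z_0$, so each scenario in the second ball translates to a better one in the first.

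Let Local-AP$_d$ be the following problem: given (1), find a nonzero rational $c\in\mathbb R^d$ such that $c/\|c\|$ is a local maximizer on $\mathbb B$.

**Theorem 5** (Dimension threshold)**.** *Local-AP$_d$ is solvable in polynomial time for $d\le2$ and is PLS-complete for every fixed $d\ge3$.*

**Corollary 6** (Concave quadratics of rank two)**.** *Finding a local minimizer of a concave quadratic function over a rational polytope is PLS-hard, even if the Hessian has rank at most two and every local minimizer is global.*

### 5.3 The worst-case restart mass

For ascent itself, no complexity assumption is needed. Let $d\ge3$, let the start distribution $\nu$ on $\mathbb B$ be rotation-invariant, and write $\operatorname{cap}(t)=\nu\{z:z_1\ge1-t\}$.

**Theorem 7** (Restart mass under a budget)**.** *Fix a rational $\epsilon\in(0,1/2]$.*

*(a) For every 1-Lipschitz recourse function and every trajectory rule, $\mu_\epsilon\ge\operatorname{cap}(\epsilon)$.*

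*(b) For every $k\ge1$, there is a 1-Lipschitz recourse function with $O(k)$ variables and constraints whose only terminal scenario is its global maximizer. For this function, every rule whose trajectories use at most $2^k$ distinct slopes has*

$$\mu_\epsilon\le\operatorname{cap}(\epsilon+2^{-k})+2^{-k(d-2)}.\tag{6}$$

The bound in (a) is already achieved by returning the start. So, in the worst case, exponentially many LP solves add essentially nothing to the restart guarantee. For example, take the dimension $d=144$ of the unit-commitment experiment in Anonymous (2027), with $\epsilon=0.1$ and $k=30$. Then (6) is below $10^{-49}$, while unlimited ascent succeeds from every start.

## 6 CONCLUSION

For LP recourse over a ball, the absence of spurious local maxima does not make the worst-case search efficient. Exact local search is PLS-complete from dimension three, and budgeted ascent can be essentially no better than sampling. A stronger restart guarantee for CUB-RO therefore needs further structure in the recourse model. These are worst-case results on constructed LPs, and they do not contradict the small separation errors reported for unit commitment.

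## AI USE STATEMENT

An AI system produced the results and the text. The proofs have not been checked by a proof assistant.

## REFERENCES

A. A. Ahmadi and J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. *Mathematical Programming*, 195, 2022.

Anonymous. Learning context matched uncertainty representations for robust optimization. Under review at ICLR, 2027.

E. Bach, Y. Disser, S. Huiberts, and N. Mosis. An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648, 2025.

E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89, 1998.

A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48, 2001.

J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *Journal of the ACM*, 70, 2023.

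J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. In *STOC*, 2024.

B. Gärtner, C. Helbling, Y. Ota, and T. Takahashi. Large shadows from sparse inequalities. arXiv preprint, 2013.

A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. In *COLT*, 2023.

P. Hrubeš. On ε-sensitive monotone computations. *Computational Complexity*, 29, 2020.

P. Hubáček and E. Yogev. Hardness of continuous local search: Query complexity and cryptographic lower bounds. *SIAM Journal on Computing*, 49, 2020.

D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis. How easy is local search? *Journal of Computer and System Sciences*, 37, 1988.

M. Minoux. Two-stage robust LP with ellipsoidal right-hand side uncertainty is NP-hard. *Optimization Letters*, 6, 2012.

K. G. Murty. Computational complexity of parametric linear programming. *Mathematical Programming*, 19, 1980.

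P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1, 1991.

B. Zeng and L. Zhao. Solving two-stage robust optimization problems using a column-and-constraint generation method. *Operations Research Letters*, 41, 2013.

## A SUPPLEMENTARY THEORY AND PROOFS

### A.1 Ascent and the address polytope

*Proof of Lemma 1.* A local maximizer of $Q$ locally maximizes every active affine minorant. It therefore maximizes that minorant over $\mathbb B$, which means $b^\top z=\|b\|$. Conversely, near $z$ the function $Q$ is the maximum of the pieces active at $z$. If all of them peak at $z$, then $z$ is a local maximizer.

The projection inequality gives

$$Q(z^{n+1})-Q(z^n)\ge (b^n)^\top(z^{n+1}-z^n)\ge\|z^{n+1}-z^n\|^2/\eta_n.$$

With a constant step $\eta$, the displacements thus tend to zero. Choose a convergent subsequence on which the same piece $(a,b)$ is used. At its limit $z$, this piece is active and $\Pi_{\mathbb B}(z+\eta b)=z$. So $z$ is terminal, and the monotone costs converge to $Q(z)$. □

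*Proof of Lemma 2.* (a) Consider the Klee–Minty cube

$$|\zeta_i|\le r_i:=2^{i-1}+\zeta_{i-1}\quad(1\le i\le\ell),\qquad\zeta_0=0.$$

Induction gives $|\zeta_i|\le2^i-1$ and $r_i\ge1$. At most one constraint per index can be tight. Hence the vertices are the points with $\zeta_i=\sigma_ir_i$, one for each sign vector $\sigma$. A second induction shows that their last coordinates are the $2^\ell$ odd integers of absolute value below $2^\ell$. Define

$$U=\tfrac12(\zeta_\ell+2^\ell-1),\qquad Y=U^2+\tfrac14\sum_i(r_i^2-\zeta_i^2).$$

The sum telescopes to $\sum_i(4^{i-1}+2^i\zeta_{i-1})-\zeta_\ell^2$. The squares cancel, so $Y$ is affine in $\zeta$. The vertices map to $(v,v^2)$ for $v=0,\dots,2^\ell-1$.

(b) Take $m$ such cubes with $\ell=k$. Let $U$ be the vector of their $U$-coordinates and $Y$ the sum of their $Y$-coordinates. For each cube coordinate, add a variable $\beta_i\in[0,1]$ with

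$$\beta_i\le r_i+\zeta_i,\qquad1-\beta_i\le r_i-\zeta_i.$$

Take a polynomial-size circuit, with $s$ AND and NOT gates, that reads the sign bits of a vertex, computes its address $j$, and outputs $S(j)$ and $V(j)$ in binary. Give each wire a variable in $[0,1]$, using the $\beta_i$ as inputs. For a NOT gate impose $g=1-g_1$. For an AND gate impose $g_1+g_2-1\le g\le\min(g_1,g_2)$. Let $\tilde S$ and $\tilde V$ be the binary-weighted sums of the output variables.

Correct Boolean computations are feasible, and the stated ranges follow from (a) and the bounds on the wires.

Now take any feasible point and put $s_i=r_i-|\zeta_i|$. Since $r_i\ge1$, the sum of the $s_i$ over all cubes is at most $4\delta$. Let $\zeta^*$ be the vertex with the signs of $\zeta$, counting zero as positive, and let $j$ be its address. Within each cube,

$$|\zeta_i-\zeta_i^*|\le s_i+|\zeta_{i-1}-\zeta_{i-1}^*|.$$

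This gives $\|U-j\|_1\le2\delta$. Each $\beta_i$ is within $s_i\le4\delta$ of its sign bit. A gate at most doubles the largest error, so every wire is within $2^{s+2}\delta$ of its correct value. Thus (4) holds with $\Lambda=2^{s+3}CB$. □

### A.2 The landscape

Write $\Delta(p)=t-\|u\|^2$. Every $p\in\mathcal T$ satisfies

$$\Delta(p)\ge0,\qquad t\le8mN^2\le R^2/2,\qquad e\ge-2^{-10}.$$

Exact points have $\Delta=0$. For $w\in\mathbb R^{2m}$ and $\omega\in[1,2]$, define

$$L_{w,\omega}(p)=\|w-u\|^2+\Delta(p)+\omega e.$$

This function is affine in $p$.

**Lemma 8** (Minimizing vertices are exact)**.** *If $w\in[0,2N]^{2m}$ and $\omega\in[1,2]$, every vertex of $\mathcal T$ that minimizes $L_{w,\omega}$ over $\mathcal T$ is exact.*

*Proof.* Some exact background point is within $\gamma/2$ of $w$ in every coordinate. It has $e\le\gamma(CB+4C)\le\gamma\Lambda$. Its value is therefore at most $m\gamma^2/2+2\gamma\Lambda\le3\gamma\Lambda<2^{-10}$. Consequently, a minimizing vertex $p$ satisfies

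$$\|w-u\|^2+\Delta(p)<2^{-10}+2^{-9}<2^{-8}.\tag{7}$$

The point $p$ is a vertex of one of the families. Background vertices are exact, and columns are symmetric to rows. Two cases remain.

*Rows.* Represent $p$ as in Section 5.1, and put $\delta=Y-\|U\|^2\le\Delta(p)$. Take $j$ from (4). Replace the point of $\mathcal C$ by $(j,\|j\|^2,S(j),V(j))$, keep $(v,v')$, and set $r=\|v-S(j)\|_1$. This moves $u$ by at most $2\delta$, lowers $\Delta$ by $\delta$, and raises $e$ by at most $\gamma\Lambda\delta$. By (7), the change in $L_{w,\omega}$ is at most

$$4\delta\|w-u\|+4\delta^2-\delta+2\gamma\Lambda\delta\le\delta\left(\tfrac14+\tfrac1{64}-1+2^{-11}\right).\tag{8}$$

Minimality forces $\delta=0$. By (4), the original representation then has $U=j$, $\tilde S=S(j)$ and $\tilde V=V(j)$.

Round each coordinate of $v$ randomly to its adjacent grid values, preserving its mean, and call the result $\hat v$. Let $\phi$ be the piecewise-linear interpolant of the square function on $G_N$. Then

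$$\mathbb E\|\hat v\|^2=\sum_i\phi(v_i)\le v',$$

because the middle expression is convex in $v$ and equals $\|v\|^2$ on the grid. Since $S(j)$ is a grid point, we also have $\mathbb E\|\hat v-S(j)\|_1=\|v-S(j)\|_1\le r$.

So $\mathbb E\rho(\hat v,j)$ has the same $u$ as $p$, and no larger $t$ or $e$. By minimality it equals $p$. As $p$ is a vertex, it is one of the points $\rho(\hat v,j)$.

*Prizes.* Let $x^*$ be a Boolean vector nearest to $x$, and put $\delta=\Delta(p)$. Then

$$\|x-x^*\|_1\le2\sum_ix_i(1-x_i)=\delta<1.\tag{9}$$

Every clause sum at $x^*$ is thus a positive integer, so $x^*$ satisfies the formula. Replacing $x$ by $x^*$ moves $u$ by at most $2\delta$, lowers $\Delta$ by $\delta$, and keeps $e$. Inequality (8) again forces $\delta=0$. □

Call an exact point *final* if it is a prize or, when prizes are not used, if it equals $\rho(j,j)$ with $V(j)=0$.

**Lemma 9** (Exact points can be improved)**.** *Let $\omega\in[1,2]$. If an exact point $p=(u,t,e)$ minimizes $L_{u,\omega}$ over $\mathcal T$, then it is final.*

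*Proof.* For each non-final $p$, it suffices to find an exact point $(\bar u,\bar t,\bar e)$ with $e-\bar e>\|u-\bar u\|^2$. Columns are symmetric to rows, so the following cases are exhaustive.

- *Background with $u\ne0$.* Lower a positive coordinate by $\gamma/2$. Then $e$ falls by $\gamma^2/2$, which exceeds $\gamma^2/4$.
- *Background with $u=0$.* The point $\rho(0,0)$ has the same $u$ and has $\bar e<\gamma CB=e$.
- *$\rho(v,j)$ with $v\ne S(j)$.* Move one coordinate of $v$ by $\gamma/2$ toward $S(j)$. Again $e$ falls by $\gamma^2/2$.
- *$\rho(S(j),j)$ with $V(j)>0$.* The column point obtained from $\rho(j,S(j))$ has the same $u$. By (3),
$$\bar e=\gamma\big(CV(S(j))+\|j-S(S(j))\|_1\big)<\gamma CV(j)=e.$$
- *$\rho(j,j)$ with $V(j)=0$, when prizes are used.* The prize with $x=j$ has the same $u$ and has $\bar e<0=e$. □

*Proof of Proposition 3.* The slope $b=(R^2-t,2Ru)$ of $q_p$ satisfies

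$$\|b\|^2=(R^2+t)^2-4R^2\Delta(p),\qquad \tfrac12R^2\le R^2-t\le\|b\|\le R^2+t\le\tfrac32R^2.\tag{10}$$

This proves the Lipschitz bound. Next, parameterize the unit sphere stereographically by

$$Z(w)=\frac{(R^2-\|w\|^2,\ 2Rw)}{R^2+\|w\|^2}.$$

Substitution in (5) gives

$$q_p(Z(w))=-\frac2\omega L_{w,\omega}(p),\qquad\omega=1+\|w\|^2/R^2.\tag{11}$$

Let $z$ be terminal, as witnessed by a vertex $p$. Then $z=b/\|b\|=Z(w)$, where

$$w=\frac{Rz'}{1+z_0}=\lambda u,\qquad\lambda=\frac{2R^2}{\|b\|+R^2-t}.$$

By (10), $\lambda\in[1,2]$, and $\lambda=1$ if $\Delta(p)=0$. Background vertices have $\Delta=0$, and all other vertices have $u\in[0,N]^{2m}$. In both cases $w\in[0,2N]^{2m}$, and so $\omega\in[1,2]$.

Since $p$ is active at $z$, equation (11) shows that it minimizes $L_{w,\omega}$. Lemma 8 makes it exact, so $w=u$. Lemma 9 makes it final. Thus $Q(z)=-2e$, which is $0$ without prizes and $2^{-9}$ with them. A global maximizer is terminal by Lemma 1, so this common value is $H$.

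For decoding, maximize $q_p(z)$ over each family by linear programming. This gives a point $p$ in one family with $q_p(z)=Q(z)$. By (10),

$$Q(z)\le\|b\|-(R^2+t)-2e=-\frac{4R^2\Delta(p)}{R^2+t+\|b\|}-2e\le-\Delta(p)-2e.$$

In case (a), this gives $\Delta(p)+2e<\gamma$, which excludes the background. For a row or a column, the address $j$ in (4) is obtained by rounding $U$. It satisfies

$$\gamma CV(j)\le e+\gamma\Lambda\delta\le e+\Delta(p)<\gamma,$$

so $V(j)=0$.

In case (b), we have $\Delta(p)+2e<0$. Hence $p$ is a prize with $\Delta(p)<2^{-9}$. By (9), rounding $x$ gives a zero of $V$. □

### A.3 Complexity

*Proof of Theorem 4.* (a) Read the strings in (3) as integers, so that $m=1$ and $d=3$. Use no prizes, divide (5) by $\frac32R^2$, and take $\epsilon=\gamma/(3R^2)$. Proposition 3(a) completes the reduction.

(b) Start from $(S,V)$ satisfying (3). Let $T(j)\in\{0,1\}^m$ list all wire values, including the inputs, of the circuit for $V$ on input $j$. For $x\in\{0,1\}^m$ with input part $j$, define

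$$S'(x)=T(S(j)),\qquad V'(x)=2V(j)+\mathbf 1\{x\ne T(j)\}.$$

This pair satisfies (3). The zeros of $V'$ are the strings $T(j)$ with $V(j)=0$. They are precisely the solutions of the CNF formula saying that every gate is correct and every output is zero.

Apply the construction to $(S',V')$ with $N=2$ and prizes. Here $\frac32R^2\le384m<192d$, so $Q/(192d)$ is 1-Lipschitz. Its maximum is $1/(98304d)$, which exceeds $10^{-5}/d$. A scenario within that tolerance has positive cost, and Proposition 3(b) applies. □

**Lemma 10** (Testing a direction)**.** *Given (1) and a rational $c\ne0$, one can decide in polynomial time whether $z=c/\|c\|$ is a local maximizer. If it is not, one can find a dual vertex whose image $(a,b)$ satisfies $a+\|b\|>Q(z)$.*

*Proof.* The optimal dual face at $z$ maximizes $\theta a+b^\top c$ for $\theta=\|c\|$. The order of two dual vertices can change only at a rational $\theta$ of polynomial bit length. The square root $\|c\|$ is either rational or at distance at least $2^{-\mathrm{poly}}$ from every such number. In the second case, a sufficiently close rational approximation gives the same face. So the face can be computed in polynomial time.

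By Lemma 1, $z$ is a local maximizer exactly when all slopes on this face lie on the ray $\mathbb R_+c$. Linear programming checks each inequality defining the ray, and returns a violating vertex if there is one. That vertex has $a+\|b\|>a+b^\top z=Q(z)$. □

*Proof of Theorem 5.* *Membership.* Use dual vertices as the states of a local search. At a state with image $(a,b)$, apply Lemma 10 to $c=b$, or to a fixed nonzero $c$ if $b=0$. Since $Q(c/\|c\|)\ge a+\|b\|$, we obtain either a solution or a state with larger $a+\|b\|$.

The difference of two such values is algebraic of degree at most four, with a defining polynomial of polynomial bit length. If nonzero, it exceeds $2^{-L}$ in absolute value for a polynomially bounded $L$. Hence $\lfloor2^L(a+\|b\|)\rfloor$ is an efficiently computable integer potential, and the problem is in PLS.

*Hardness.* In the instances of Theorem 4(a), every local maximizer is global. A sufficiently close rational point of $\mathbb B$ then solves the problem in that theorem. For $d>3$, pad all slopes with zeros. The slopes are nonzero, so the terminal scenarios are simply padded as well.

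*Small dimension.* For $d=1$, compare $Q(1)$ with $Q(-1)$. For $d=2$, rotate by a multiple of a right angle so that $(1,0)$ is best among the four unit axis points. Put

$$z(t)=\frac{(1-t^2,\,2t)}{1+t^2}.$$

Maintain three equally spaced parameters, initially $-1,0,1$, such that the middle one has the largest cost. Insert the two midpoints, and keep the best interior point together with its two neighbors. This halves the interval and preserves the invariant.

After polynomially many rounds, the maximum over the remaining arc is attained at an interior point $z^*$. A local maximum of an affine function on a circle is a global one. So every element active at $z^*$ satisfies $b^\top z^*=\|b\|$, and $z^*$ is a local maximizer on $\mathbb B$ by Lemma 1.

Suppose some piece active at $z^*$ has zero slope. Then $Q\ge Q(z^*)$ everywhere, so $Q$ is constant on the arc and the middle point is a local maximizer too. Otherwise $z^*$ is parallel to the slope of a piece. The ratio $z_2^*/z_1^*$ is then rational of polynomial bit length, and continued fractions recover it from a sufficiently short arc. Lemma 10 tests both candidates. □

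*Proof of Corollary 6.* Take $m=1$ without prizes. Minimize $f=t+e-\|u\|^2$ over the lifted description of $\mathcal T$. This objective is concave and has rank at most two. Let a local minimizer project to $p=(u,t,e)$. For every $\bar p=(\bar u,\bar t,\bar e)\in\mathcal T$,

$$f(p+\lambda(\bar p-p))=f(p)+\lambda\big(L_{u,1}(\bar p)-L_{u,1}(p)\big)-\lambda^2\|\bar u-u\|^2.$$

Each such segment lifts to a feasible segment starting at the local minimizer. Therefore $p$ minimizes $L_{u,1}$, and every other minimizer has $\bar u=u$. A minimizing vertex is exact by Lemma 8 and final by Lemma 9. Hence $u=(j,j)$ with $V(j)=0$, and $f(p)=L_{u,1}(p)=0$. All local minimizers thus have the same value, and each reveals a zero of $V$. □

### A.4 Restart mass

*Proof of Theorem 7.* (a) Choose a global maximizer $z^*$ on the sphere and an active piece. By Lemma 1 its slope is $b=\|b\|z^*$, and $\|b\|\le1$. Thus $Q(z)\ge H-(1-z^\top z^*)$ on $\mathbb B$. Every start with $z^\top z^*\ge1-\epsilon$ succeeds.

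(b) Put $\xi=2^{-k}$, $\kappa=\xi^3/256$ and $G=\kappa\mathbb Z\cap[0,4/\xi)$. Write $w=(z_1,z_2)$ for the first two coordinates of $z$. Define

$$n_v=\frac{(v^2-1,\,2v)}{1+v^2},\qquad g_v(z)=(1+v^2)(n_v^\top w-1)+4\kappa v.$$

Equivalently,

$$g_v(z)=-(1-z_1)v^2+(2z_2+4\kappa)v-(1+z_1).\tag{12}$$

Let $g_*(z)=-\xi^2(1+z_1)/16$ and $g=\max\{g_*,\max_{v\in G}g_v\}$. The example is

$$Q(z)=\max\{\,z_1-1+\epsilon+\xi,\ \ \kappa(1+g(z))\,\}.\tag{13}$$

Expression (12) is affine in $(v,v^2)$, and $|G|=2^{4k+10}$. By Lemma 2(a), $Q$ is a recourse function with $O(k)$ variables and constraints. It is 1-Lipschitz because $\kappa(1+16/\xi^2)<1$.

On $\mathbb B$ we have $-\xi^2/8\le g\le\xi^2/16$. The second term of (13) therefore lies in $(0,2\kappa)$, and $H=\epsilon+\xi$. Since $2\kappa<\xi$, a trajectory fails if the first term is never positive on it.

*Terminal scenarios.* Identify $n_v$ with $(n_v,0,\dots,0)$. The function $g_v$ peaks at $n_v$, and

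$$g_{v+\kappa}(n_v)-g_v(n_v)=4\kappa^2-\frac{2\kappa^2}{1+v^2}>0.$$

The function $g_*$ peaks at $n_0$, where it equals $g_0$ and is likewise exceeded by $g_\kappa$. For the last $v\in G$, we have $v\ge2/\xi$, so the first term of (13) at $n_v$ is at least $\epsilon+\xi-\xi^2/2>2\kappa$. Thus only the first term of (13) is active at its own peak. The only terminal scenario is $(1,0,\dots,0)$.

We now show that every start satisfying

$$z_1^0\le1-\epsilon-\xi,\qquad\|w^0\|^2\le1-\xi^2\tag{14}$$

fails within the budget.

*First phase.* If $\|w\|^2\le1-\xi^2/2$, then $\|w\|\le1-\xi^2/4$, and so

$$g_v\le-\xi^2/4+\xi^2/16<-\xi^2/8\le g_*\qquad(v\in G).$$

By induction, until the trajectory leaves this region it uses only the slope of $\kappa g_*$. Up to and including the first exit, its iterates have the form $\alpha z^0-(\beta,0,\dots,0)$ with $\alpha\in[0,1]$ and $\beta\ge0$. The first term of (13) is nonpositive at all of them.

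At the first exit, $z_1<0$, since otherwise $\|w\|\le\|w^0\|$. Moreover $z_2^2\le1-\xi^2$, so $z_1^2>\xi^2/2$ and $-z_1>\xi/2$.

For $c\in[0,1]$, let

$$K_c=\{w:z_1\le0,\ z_2\le c(\|w\|-z_1)\}.$$

This is the convex sector swept by the directions $n_v$ with $-1\le v\le c$. Since $\|w\|/(\|w\|-z_1)\le1/(1+\xi/2)$, the exit point has $w\in K_{c_0}$ with $c_0=1-\xi/4$.

*Second phase.* Suppose $w\in K_c$ and $c+3\kappa\le1$. Then $z_1\le0$, so the first term of (13) is nonpositive and inactive. The concave quadratic (12) peaks at

$$v=\frac{z_2+2\kappa}{1-z_1}\le c+2\kappa.$$

Every active grid index is thus at most $c+3\kappa$, and every active slope lies in $K_{c+3\kappa}$. The next $w$ is a nonnegative combination of the current $w$ and the chosen slope.

Track the least $c\ge c_0$ for which $K_c$ contains all slopes used so far. By convexity, this sector also contains the current $w$. The value of $c$ increases only when a new slope is used, and then by at most $3\kappa$. The budget allows $1/\xi$ slopes, and

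$$c_0+3\kappa/\xi+3\kappa\le1.$$

So the induction continues throughout the trajectory. We always have $z_1\le0$ in this phase, and the trajectory fails.

*Mass of the remaining starts.* For the uniform distribution on the sphere, $\|w\|^2$ has the Beta$(1,(d-2)/2)$ law. Every rotation-invariant $\nu$ on $\mathbb B$ therefore satisfies

$$\nu\{\|w\|^2\ge1-t\}\le t^{(d-2)/2}\qquad(0\le t\le1).$$

The starts violating (14) thus have mass at most $\operatorname{cap}(\epsilon+\xi)+\xi^{d-2}$, which proves (6). The same inequality gives $\operatorname{cap}(t)\le(2t)^{(d-2)/2}$ for $t\le1/2$, and hence the numerical bound in Section 5.3. □
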